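# When Regret Becomes Speed: Sharp Acceleration Rates for Speculative Decoding with Evolving Drafts

Claude

*Autonomous unpublished manuscript*

## Abstract

A draft model in speculative decoding can be trained during deployment on feedback from the target model. Qian et al. (2026) showed that, with candidate length $k$ and average dynamic regret $\varepsilon$, such a system is within a factor $1+(k+1)\sqrt{\varepsilon/2}$ of its ideal speed, provided that tokens are i.i.d. within a round. We determine the best factor that regret can guarantee. With block verification and arbitrarily dependent tokens, the factor is at most $\Lambda(k\varepsilon)$, where $\Lambda(x)\ge1$ solves $\Lambda-1-\ln\Lambda=x$. As $k$ grows, this curve is exact at every $x$, whichever lossless verifier is used. We then determine the minimax acceleration rate of a softmax draft head under drift. For dimension $d\ge3$, $T$ rounds and path length $1\le P_T\le T$, the optimal number of tokens per target call is of order $\min\{k+1,\ T/P_T+T^2/(dP_T^2)\}$. The previous guarantee was of order $\min\{k+1,(T/P_T)^{1/4}\}$. A single learner attains the optimal rate without knowing $T$ or $P_T$.

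## 1 Introduction

An autoregressive language model spends one sequential call on every token. Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) reduces this cost. A small draft model proposes $k$ tokens, and the target model checks them in one call without changing the output distribution. That call also shows where the draft was wrong, so the draft model can learn while it serves (Liu et al., 2024).

Qian et al. (2026) cast this loop as online learning in their OnlineSpec framework. Their main theorem bounds the acceleration rate $\gamma$ through the dynamic regret $\mathrm{Reg}_T$ of the draft model:

$$
\gamma\ \ge\ \frac{k+1}{(\alpha k+1)\bigl(1+(k+1)\sqrt{\mathrm{Reg}_T/(2T)}\bigr)}. \tag{1}
$$

Here $\alpha$ is the cost of a draft call relative to a target call. The proof needs i.i.d. tokens within each round and comparators that match the target exactly. We know of no stronger link between a drafter's regret and acceleration. Two questions remain: how much speed does a given regret guarantee, and how much speed can any online drafter reach when the environment drifts?

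In this work, we answer both for a single draft per round.

*(i) The sharp dependence on regret.* With the block verifier of Sun et al. (2025), we prove a bound that is strictly stronger than (1) whenever the regret is positive, and that needs neither assumption (Theorem 1). Its dependence on $k\,\mathrm{Reg}_T/T$ is exact, constants included (Theorem 2).

*(ii) A bound from observed losses.* Up to a constant, acceleration is controlled by a geometric mean built from the losses that the learner actually sees (Theorem 3). This squares the horizon-dependent term in the guarantees for all three OnlineSpec updates.

*(iii) The minimax rate under drift.* For softmax heads, we give an update rule and a matching impossibility result. They agree up to universal constants in the candidate length, horizon, path length, dimension and approximation error (Theorems 4 and 5).

**Organization.** Section 2 sets up the problem and states the main theorem. Section 3 applies it to online updates, and Section 4 concludes. Related work, proofs and limitations are in Appendices A, B and C.

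## 2 A Sharp View from Online Learning

We first describe the protocol and then relate its speed to regret.

### 2.1 Problem Formulation

The vocabulary is finite and $k\ge1$. Round $t$ starts from a context, which may be the text generated so far or a new prompt. After this context and a further string $y$, the target has next-token distribution $p_t(\cdot\mid y)$. The draft model with parameter $\mathbf w$ has distribution $q_{t,\mathbf w}(\cdot\mid y)$, which we take to be positive wherever $p_t(\cdot\mid y)$ is. The same letters denote probabilities of strings. We write $\mathbb E_t$ for expectation given the past, the current context and the current parameter $\mathbf w_t$.

A verifier outputs a prefix of the draft followed by one more token. Call this output $Y_{1:n_t}$, so that $1\le n_t\le k+1$. The verifier is *lossless* if extending its output by sampling from $p_t$ gives a sequence with law $p_t$. A round costs $\alpha k+1$ target calls, so the acceleration rate is, as in Qian et al. (2026),

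$$
\gamma=\frac{\mathbb E\sum_{t=1}^T n_t}{T(\alpha k+1)}.
$$

Algorithm 1 is the OnlineSpec loop with token-by-token verification replaced by block verification. Steps 2–5 are due to Sun et al. (2025) and use no additional model calls.

> **Algorithm 1: Evolving drafts with block verification.** For $t=1,\dots,T$, with $p=p_t$ and $q=q_{t,\mathbf w_t}$:
>
> 1. Draw $X_{1:k}\sim q$. Obtain $p(\cdot\mid X_{1:i})$ for $0\le i\le k$ in one target call.
> 2. Set $\pi_0=1$ and $\pi_i=\min\{1,\ \pi_{i-1}\,p(X_i\mid X_{<i})/q(X_i\mid X_{<i})\}$.
> 3. For $0\le i<k$, set $\mu_i(x)=[\pi_i\,p(x\mid X_{1:i})-q(x\mid X_{1:i})]_+$, $Z_i=\sum_x\mu_i(x)$ and $h_i=Z_i/(Z_i+1-\pi_i)$, with $0/0=1$. Set $h_k=\pi_k$.
> 4. Mark each $i\in\{0,\dots,k\}$ independently with probability $h_i$. Let $\tau$ be the largest marked index; note that $h_0=1$.
> 5. Output $X_{1:\tau}$ and one more token, drawn from $\mu_\tau/Z_\tau$ if $\tau<k$ and from $p(\cdot\mid X_{1:k})$ otherwise.
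> 6. Choose $\mathbf w_{t+1}$ by any rule.

### 2.2 From Dynamic Regret to Acceleration

Without the i.i.d. assumption, we must specify the positions at which the loss is measured. We use those that are actually output. Let $m_t=\min\{n_t,k\}$ and

$$
F_t(\mathbf w)=\sum_{i=1}^{m_t}\mathrm{KL}\bigl(p_t(\cdot\mid Y_{<i})\,\|\,q_{t,\mathbf w}(\cdot\mid Y_{<i})\bigr).
$$

Step 1 has already returned every target distribution in this sum. The *expected* and *observed* per-token losses are

$$
f_t(\mathbf w)=\frac{\mathbb E_tF_t(\mathbf w)}{\mathbb E_tm_t},\qquad \hat f_t(\mathbf w)=\frac{F_t(\mathbf w)}{m_t}.
$$

For any comparators $\mathbf w_t^\star$, define

$$
\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\bigl(f_t(\mathbf w_t)-f_t(\mathbf w_t^\star)\bigr),\qquad 
\mathrm{App}_T=\mathbb E\sum_{t=1}^Tf_t(\mathbf w_t^\star),\qquad 
\varepsilon=\frac{\mathrm{Reg}_T+\mathrm{App}_T}{T}.
$$

**Remark 1 (Agreement with OnlineSpec).** If the next-token distributions do not change within a round, both losses equal the cross-entropy loss of Qian et al. (2026) minus a term independent of $\mathbf w$. If the comparators match the target, then $\mathrm{App}_T=0$. In their setting, $\varepsilon$ is therefore the quantity $\mathrm{Reg}_T/T$ of (1).

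The next three lemmas concern one round. We condition on its start, drop the index $t$, and write $F=F_t(\mathbf w_t)$. For $Y\sim p$, let

$$
M_j=\frac{q(Y_{1:j})}{p(Y_{1:j})},\qquad I_j=\min_{0\le i\le j}M_i,\qquad M_0=1.
$$

The first lemma restates the known acceptance probabilities of block verification (Sun et al., 2025; Kim et al., 2026) as a stopping rule.

**Lemma 1 (First Passage).** *Let $U$ be uniform on $(0,1)$ and independent of $Y\sim p$. Let $n$ be the first $j\le k$ with $M_j<U$, and let $n=k+1$ if there is none. Then $Y_{1:n}$ has the law of the output of one round of Algorithm 1. In particular, the round is lossless.*

The second lemma is the main tool. It shows how much loss must be paid before rejections can occur. Let $H(a)=1-a+a\ln a$.

**Lemma 2 (Price of Rejection).** *Let $a=\Pr(n=k+1)$. Then*

$$
\text{(i)}\quad \mathbb EF\ge H(a),\qquad\qquad \text{(ii)}\quad \Pr(n\le k,\ F\le\delta)\le\sqrt{2\delta}\quad\text{for all }\delta\ge0 .
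$$

For $x\ge0$, let $\Lambda(x)$ be the root $z\ge1$ of $z-1-\ln z=x$. It satisfies $\Lambda(x)\le1+\sqrt{2x}+x$. Put

$$
\Psi_k(\varepsilon)=\min\bigl\{\Lambda(k\varepsilon),\ 1+k\sqrt{\varepsilon/2}\bigr\}.
$$

**Lemma 3 (Accepted Length).** *In every round, $\mathbb E_tn_t\ge(k+1)/\Psi_k\bigl(f_t(\mathbf w_t)\bigr)$.*

Averaging over rounds gives the main result.

**Theorem 1 (Acceleration Rate).** *For arbitrary target and draft models and any update rule, Algorithm 1 satisfies*

$$
\frac{k+1}{(\alpha k+1)\,\Psi_k(\varepsilon)}\ \le\ \gamma\ \le\ \frac{k+1}{\alpha k+1}.
$$

The next theorem shows that $\Lambda$ cannot be improved and that the change of verifier is needed. Each part repeats one pair $(p,q)$ in every round, with $\varepsilon$ computed as above for Algorithm 1.

**Theorem 2 (Optimality).** *The following hold on a vocabulary of two tokens.*

*(i) For all $x,\delta>0$ there is a pair such that, for all large $k$, we have $k\varepsilon\le x$ and every lossless verifier has $\mathbb En\le(1+\delta)(k+1)/\Lambda(x)$.*

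*(ii) For all $k\ge1$ and $\varepsilon>0$ there is an i.i.d. pair with loss $\varepsilon$ on which every lossless verifier has $\mathbb En\le1+2k/\Lambda(k\varepsilon)$.*

*(iii) For all $\varepsilon>0$ there is an i.i.d. pair with loss $\varepsilon$ on which token-by-token verification has $\mathbb En\le1+\sqrt{2/\varepsilon}$ for every $k$.*

By (i), $\Lambda$ is the smallest nondecreasing function of $k\varepsilon$ that can stand in place of $\Psi_k(\varepsilon)$ in Theorem 1. By (ii), the guarantee is tight up to a factor of two and one token for every finite $k$, even under the i.i.d. assumption.

**Remark 2 (Comparison with (1)).** The second term of $\Psi_k$ makes Theorem 1 strictly stronger than (1) for all $k\ge1$ and $\varepsilon>0$. The first term changes the order of the bound. A constant fraction of the ideal speed is guaranteed when $\varepsilon=O(1/k)$, whereas (1) requires $\varepsilon=O(1/k^2)$. For $k=64$ and $\varepsilon=0.005$, (1) guarantees about $15.3$ tokens per call and Theorem 1 guarantees more than $32$. By Theorem 2(iii), no analysis of the original verifier can guarantee more than $21$.

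## 3 Instantiations

A learner sees $\hat f_t$ rather than $f_t$, and $\hat f_t$ is correlated with the length of the round. The following bound accounts for this.

**Theorem 3 (Acceleration from Observed Losses).** *In the setting of Theorem 1,*

$$
\gamma\ \ge\ \frac{k+1}{e^2(\alpha k+1)}\,\exp\Bigl(-\frac1T\,\mathbb E\sum_{t=1}^T\ln\bigl(1+2k\hat f_t(\mathbf w_t)\bigr)\Bigr).
$$

### 3.1 Online Update with Gradient Descent, Optimism or Ensemble

Concavity of the logarithm immediately turns any bound on the cumulative observed loss into an acceleration rate.

**Corollary 1.** *If $\mathbb E\sum_t\hat f_t(\mathbf w_t)\le\mathcal R$, then*

$$
\gamma\ge\frac{k+1}{e^2(\alpha k+1)(1+2k\mathcal R/T)}.
$$

Qian et al. (2026, Corollaries 1–3) analyze three updates for convex losses with bounded gradients on a bounded domain, with comparators that match the target. Their regret bounds are listed below, where $P_T$ bounds the path length of the comparators and $\delta_T$ bounds the total squared error of the gradient hints. Each row gives $\gamma=\Omega\bigl(\min\{k+1,L\}/(\alpha k+1)\bigr)$.

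| Update | Order of $\mathcal R$ | $L$ from (1) | $L$ from Corollary 1 |
|---|---|---|---|
| Gradient descent | $\sqrt T(1+P_T)$ | $\dfrac{T^{1/4}}{\sqrt{1+P_T}}$ | $\dfrac{\sqrt T}{1+P_T}$ |
| Optimism | $\sqrt{1+\delta_T}\,(1+P_T)$ | $\dfrac{\sqrt T}{(1+\delta_T)^{1/4}\sqrt{1+P_T}}$ | $\dfrac{T}{\sqrt{1+\delta_T}\,(1+P_T)}$ |
| Ensemble | $\sqrt{T(1+P_T)}$ | $\Bigl(\dfrac T{1+P_T}\Bigr)^{1/4}$ | $\Bigl(\dfrac T{1+P_T}\Bigr)^{1/2}$ |

### 3.2 Online Update with Clipped Newton Steps

The standard drafter with a convex cross-entropy loss is a softmax head on frozen features. For this class we can identify the optimal rate.

**Assumption 1.** The parameter lies in a compact convex set $\mathcal W\subset\mathbb R^d$ of diameter at most $D$, and

$$
q_{t,\mathbf w}(x\mid y)\propto\exp\bigl(b_t(y,x)+\langle\mathbf w,\boldsymbol\phi_t(y,x)\rangle\bigr),
$$

where $b_t$ and $\boldsymbol\phi_t$ are known and $\|\boldsymbol\phi_t(y,x)\|_2\le G$. Almost surely, there are $\mathbf w_t^\star\in\mathcal W$ with

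$$
\sum_{t<T}\|\mathbf w^\star_{t+1}-\mathbf w^\star_t\|_2\le P_T,\qquad \bigl|\ln p_t(x\mid y)-\ln q_{t,\mathbf w_t^\star}(x\mid y)\bigr|\le\zeta\quad\text{for all }t,y,x .
$$

Exactly matching comparators correspond to $\zeta=0$. No independence is assumed.

Let $\mathbf g_t=\nabla\hat f_t(\mathbf w_t)$. Let $J_t$ be the average of $\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)$ over the same $m_t$ positions, for the target and the current drafter. When $\zeta=0$, this observable number equals $\langle\mathbf g_t,\mathbf w_t-\mathbf w_t^\star\rangle$. Each round thus supplies a linear measurement of the unknown comparator, which we use in a least-squares update.

Start from any $\mathbf w_1\in\mathcal W$ and $A_1=\mathbf I$, and set

$$
B_t=A_t+\frac{\mathbf g_t\mathbf g_t^\top}{G^2J_t},\qquad 
\mathbf w_{t+1}=\Pi^{B_t}_{\mathcal W}\Bigl[\mathbf w_t-\frac{B_t^{-1}\mathbf g_t}{G^2}\Bigr],\qquad 
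A_{t+1}=\frac d{d+1}\,\mathrm{clip}(B_t). \tag{2}
$$

Here $\Pi^B_{\mathcal W}$ is projection in the norm $\|\mathbf v\|_B=\sqrt{\mathbf v^\top B\mathbf v}$, and $\mathrm{clip}$ replaces each eigenvalue $\lambda$ by $\min\{\lambda,1\}$. If $J_t=0$, we take $B_t=A_t$. The update does not use $T$, $P_T$ or $\zeta$. Its rate is governed by

$$
\theta=\zeta^2+G^2\min\Bigl\{\frac{D(D+P_T)}{T},\ \frac{d\,(D+P_T)^2}{T^2}\Bigr\}.
$$

**Theorem 4 (Acceleration under Drift).** *Under Assumption 1, Algorithm 1 with update (2) satisfies*

$$
\gamma\ \ge\ \frac{1}{443\,(\alpha k+1)}\Bigl(1+\frac{k}{1+k\theta}\Bigr).
$$

For the converse, an *online scheme* may draw its length-$k$ draft from any distribution, inside or outside the softmax class. This distribution may depend on the past, on all features, and on complete knowledge of $p_1,\dots,p_{t-1}$. The scheme may use any lossless verifier.

**Theorem 5 (Minimax Optimality).** *Let $d\ge3$ and $D\le P_T\le DT$, and let $\mathcal W$ be the centered ball of diameter $D$. For all $k,G,\zeta$ and every online scheme, some instance satisfying Assumption 1, with i.i.d. tokens within each round, has*

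$$
\gamma\ \le\ \frac{C}{\alpha k+1}\Bigl(1+\frac{k}{1+k\theta}\Bigr),
$$

*where $C$ is a universal constant.*

For $D=G=1$ and $\zeta=0$, the minimax acceleration rate is therefore

$$
\Theta\Bigl(\frac1{\alpha k+1}\min\Bigl\{k+1,\ \frac T{P_T}+\frac{T^2}{d\,P_T^2}\Bigr\}\Bigr).
$$

**Remark 3 (Why Go Beyond Cumulative Regret?).** Take $D=G=1$. Even in one dimension, redrawing the comparator from $\{\pm1/2\}$ in each of $\lfloor P_T\rfloor$ rounds forces regret of order $P_T$. Substituting a worst-case regret bound into Theorem 1 thus cannot give more than order $T/P_T$ tokens per call. A few very bad rounds, however, cost little speed. The logarithm in Theorem 3 discounts them, and this is what yields the term $T^2/(dP_T^2)$.

## 4 Conclusion

We determined how much acceleration the regret of an evolving drafter guarantees. The worst-case slowdown is $\Lambda(k\varepsilon)$ in the limit of long drafts, and this bound holds for every candidate length without independence assumptions. For softmax heads, a clipped Newton update attains the minimax acceleration rate under drift and approximation error.

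## References

- Anand, E., Parwani, M. R., and Cao, X. Adaptive multi-token prediction: How far should we go? arXiv:2610.28619, 2026.
- Chen, C., Borgeaud, S., Irving, G., Lespiau, J.-B., Sifre, L., and Jumper, J. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.
- Dubins, L. E. and Schwarz, G. A sharp inequality for sub-martingales and stopping-times. *Astérisque*, 157–158:129–145, 1988.
- Harremoës, P. Some new maximal inequalities. *Statistics and Probability Letters*, 78:2776–2780, 2008.
- Hazan, E., Agarwal, A., and Kale, S. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.
- Jacobsen, A. and Cutkosky, A. Online linear regression in dynamic environments via discounting. arXiv:2405.19175, 2024.
- Kim, S., Koo, J., Kim, H., Bang, I., Lee, S., Oh, H., Park, B., and Lee, D. BV loss: Block verification-aware loss for block diffusion speculative decoding. arXiv:2609.34832, 2026.
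- Kobus, S. and Gündüz, D. Speculative sampling via exponential races. arXiv:2504.15475, 2025.
- Leviathan, Y., Kalman, M., and Matias, Y. Fast inference from transformers via speculative decoding. *ICML*, 2023.
- Liu, X., Hu, L., Bailis, P., Cheung, A., Deng, Z., Stoica, I., and Zhang, H. Online speculative decoding. *ICML*, 2024.
- Pan, T. The budget decides the drafter: Cross-entropy rates for speculative decoding. arXiv:2612.04869, 2026.
- Pankratov, S. and Alistarh, D. Speculative decoding speed-of-light: Optimal lower bounds via branching random walks. arXiv:2512.11718, 2025.
- Qian, Y.-Y., Wu, H.-C., Fu, Y., Zhang, H., and Zhao, P. When drafts evolve: Speculative decoding meets online learning. *ICML*, 2026. arXiv:2603.12617.
- Sharma, A. When is a draft accepted? A theory of acceptance in speculative decoding. arXiv:2606.30265, 2026.
- Sun, Z., Mendlovic, U., Leviathan, Y., Aharoni, A., Ro, J. H., Beirami, A., and Suresh, A. T. Block verification accelerates speculative decoding. *ICLR*, 2025.
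- Thomas, R., Hidary, D., and Pal, A. Greedy multi-path block verification for faster decoding in speculative sampling. arXiv:2602.16961, 2026.
- Vaits, N., Moroshko, E., and Crammer, K. Second-order non-stationary online learning for regression. arXiv:1303.0140, 2013.
- Yin, M., Chen, M., Huang, K., and Wang, M. A theoretical perspective for speculative decoding algorithm. arXiv:2411.00841, 2024.
- Yuan, J. and Lamperski, A. Trading-off static and dynamic regret in online least-squares and beyond. arXiv:1909.03118, 2019.

## A Related Work

### A.1 Speculative Decoding

**Verification.** Sun et al. (2025) introduced block verification and proved it lossless and optimal; see also Thomas et al. (2026). Kim et al. (2026) train drafters on its expected length, written through the running minimum $I_j$. Lemma 1 and Step 1 of Appendix B.5 reformulate these results, and we include their proofs for completeness.

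**Divergence and speed.** Yin et al. (2024) count token-by-token rejections through total variation. Sharma (2026) gives KL thresholds for greedy and relaxed acceptance. Kobus and Gündüz (2025), Pankratov and Alistarh (2025) and Pan (2026) study draft trees through information measures. Pan's analysis also uses a first passage, that of $-\ln q$ over a threshold set by the tree.

**Comparison with existing results.** These analyses of speed concern a fixed drafter. Anand et al. (2026) learn the candidate length online, using a survival-weighted loss and a split into regret and approximation error. The closest work to ours is Qian et al. (2026), which supplies the online formulation and the definition of $\gamma$.

### A.2 Online Learning and Maximal Inequalities

**Tracking.** Update (2) builds on recursive least squares and the online Newton step (Hazan et al., 2007), from which the log-determinant argument comes. Forgetting and eigenvalue control are established ways to handle drift (Vaits et al., 2013; Yuan and Lamperski, 2019; Jacobsen and Cutkosky, 2024). Our analysis bounds a sum of unsquared normalized errors, which is what Theorem 3 needs.

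**Maximal inequalities.** Harremoës (2008) bounds $z-1-\ln z$, evaluated at the expected extremum of a positive martingale, by $\mathbb E[M_k\ln M_k]$. Here that quantity is the reverse divergence of the whole block. Lemma 2 instead uses the forward divergence, accumulated only until rejection. The example in Theorem 2(i) stops a walk at a fixed distance from its running extremum, a classical device (Dubins and Schwarz, 1988).

## B Proofs

Within one round, write $\kappa_j=\mathrm{KL}(p(\cdot\mid Y_{<j})\|q(\cdot\mid Y_{<j}))$. In the representation of Lemma 1, $\{n>j\}=\{U\le I_j\}$ for $0\le j\le k$. Hence

$$
a=\mathbb EI_k,\qquad \mathbb Em=\sum_{j=1}^k\mathbb EI_{j-1},\qquad \mathbb En=\mathbb Em+a,\qquad \mathbb EF=\sum_{j=1}^k\mathbb E[I_{j-1}\kappa_j]. \tag{3}
$$

### B.1 Proof of Lemma 1

We show $\Pr(\tau\ge i\mid X_{1:i})=\pi_i$ by backward induction. It holds for $i=k$. For $i<k$,

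$$
\mathbb E[\pi_{i+1}\mid X_{1:i}]=\sum_x\min\{q(x\mid X_{1:i}),\ \pi_i\,p(x\mid X_{1:i})\}=\pi_i-Z_i .
$$

So, given $X_{1:i}$, no index above $i$ is marked with probability $1-\pi_i+Z_i$. Multiplying by $h_i$ gives $\Pr(\tau=i\mid X_{1:i})=Z_i$. Adding $\pi_i-Z_i$ completes the induction.

Along any string $y$ of positive target probability, $q(y_{1:i})\pi_i=p(y_{1:i})I_i$. Indeed, both sides start at $1$ and obey the recursion

$$
c_{i+1}=\min\{q(y_{1:i+1}),\ c_i\,p(y_{i+1}\mid y_{1:i})\}. \tag{4}
$$

For $i<k$, the round therefore outputs exactly $y_{1:i+1}$ with probability

$$
q(y_{1:i})\,\mu_i(y_{i+1})=p(y_{1:i+1})\,[I_i-M_{i+1}]_+=p(y_{1:i+1})\,(I_i-I_{i+1}).
$$

It outputs $y_{1:k+1}$ with probability $p(y_{1:k+1})I_k$. These are the probabilities of $Y_{1:n}$, and they sum to one.

Finally, $n$ is a stopping time for the filtration $\sigma(U,Y_{1:j})$. Extending $Y_{1:n}$ by sampling from $p$ thus gives law $p$. ∎

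### B.2 Proof of Lemma 2

**Part (i).** The event $\{m\ge j\}$ is determined by $(U,Y_{<j})$, and $\mathbb E[\ln M_{j-1}-\ln M_j\mid U,Y_{<j}]=\kappa_j$. Summing over $j$, as in Wald's identity, gives $\mathbb EF=\mathbb E[-\ln M_m]$.

If $U>I_k$, then $M_m<U$. If $U\le I_k$, then $m=k$. Integrating over $U$ gives

$$
\mathbb EF\ \ge\ \mathbb E\Bigl[\int_{I_k}^1\ln\frac1u\,du-I_k\ln M_k\Bigr]=1-a+\mathbb E\Bigl[I_k\ln\frac{I_k}{M_k}\Bigr]. \tag{5}
$$

By the log-sum inequality and $\mathbb EM_k\le1$, the last expectation is at least $a\ln(a/\mathbb EM_k)\ge a\ln a$.

**Part (ii).** The sum $\kappa_1+\dots+\kappa_j$ is a function of $Y_{<j}$ and is nondecreasing in $j$. Define a drafter $q'$ that equals $q$ at position $j$ when this sum is at most $\delta$, and equals $p$ otherwise. Construct $n'$, $F'$ and $a'$ for $q'$ from the same $(Y,U)$.

Then $F'\le\delta$ always. On the event $\{n\le k,\ F\le\delta\}$, the two drafters agree through position $n$, so $n'=n\le k$. This event thus has probability at most $1-a'$. Since $H(1)=H'(1)=0$ and $H''\ge1$ on $(0,1]$, part (i) gives $(1-a')^2/2\le H(a')\le\delta$. ∎

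### B.3 Proof of Lemma 3

Write $f=\mathbb EF/\mathbb Em$ and $\ell=\mathbb En$. Note that $\ell\ge1+ka$. If $f=0$, Lemma 2 gives $a=1$ and we are done, so assume $f>0$.

**Step 1: The term $\Lambda(kf)$.** Let $z=\Lambda(kf)$, so that $H(1/z)=kf/z$. The claim $\ell\ge(k+1)/z$ follows from $\ell\ge1$ if $z>k+1$. It follows from $\ell\ge1+ka$ if $a\ge1/z$.

Suppose then that $z\le k+1$ and $a<1/z$. By (3) and Lemma 2(i),

$$
\ell=a+\frac{\mathbb EF}{f}\ \ge\ g(a),\qquad\text{where } g(s)=s+\frac{H(s)}f .
$$

From $z-1\le z\ln z\le(k+1)\ln z$ we get $kf=z-1-\ln z\le k\ln z$. Hence $g'(s)=1+(\ln s)/f\le0$ on $(0,1/z]$. Therefore $\ell\ge g(1/z)=(k+1)/z$.

**Step 2: The term $1+k\sqrt{f/2}$.** Since $M_{j-1}\ge I_{j-1}$, we have $I_j\ge I_{j-1}\min\{1,M_j/M_{j-1}\}$. Given $Y_{<j}$, the last factor has mean $1-\mathrm{TV}_j$, where $\mathrm{TV}_j$ is the total variation distance at position $j$. Pinsker's inequality, Cauchy–Schwarz and (3) give

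$$
1-a\le\sum_{j=1}^k\mathbb E[I_{j-1}\mathrm{TV}_j]\le\sum_{j=1}^k\mathbb E\bigl[I_{j-1}\sqrt{\kappa_j/2}\bigr]\le\sqrt{\mathbb Em\cdot\mathbb EF/2}\le\ell\sqrt{f/2}.
$$

Thus $\ell\ge k+1-k(1-a)\ge k+1-k\ell\sqrt{f/2}$. Rearranging finishes the proof. ∎

### B.4 Proof of Theorem 1

**Upper bound.** This follows from $n_t\le k+1$.

**Lower bound.** The function $\Lambda$ is the inverse of an increasing convex function, so it is increasing and concave. Thus $\Psi_k$ is positive and concave, and $1/\Psi_k$ is convex. Lemma 3 and Jensen's inequality give

$$
\frac1T\,\mathbb E\sum_tn_t\ \ge\ \frac1T\,\mathbb E\sum_t\frac{k+1}{\Psi_k(f_t(\mathbf w_t))}\ \ge\ \frac{k+1}{\Psi_k(\varepsilon)}.
$$

Dividing by $\alpha k+1$ proves the theorem. ∎

We also record two estimates for $x>0$:

$$
\Lambda(x)\le1+\sqrt{2x}+x,\qquad\Lambda(x)\le\frac{2x}{1-e^{-x}}. \tag{6}
$$

For the first, $z=1+\sqrt{2x}+x$ is at most $e^{\sqrt{2x}}$, so $z-1-\ln z\ge x$. For the second, take $z=\Lambda(x)$ in the tangent bound $\ln z\le x+ze^{-x}-1$. This gives $x\ge z(1-e^{-x})-x$.

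### B.5 Proof of Theorem 2

**Step 1: Reduction to block verification.** Take any lossless verifier, and let $Y$ be its output extended by sampling from $p$. For $0\le j\le k$, put $s_j(y)=\Pr(n>j,\ Y_{1:j}=y)$.

On $\{n>j\}$, the string $Y_{1:j}$ is a prefix of the draft, so $s_j(y)\le q(y)$. On $\{n\le j\}$, the token $Y_{j+1}$ is drawn from $p(\cdot\mid Y_{1:j})$. Subtracting this case from $\Pr(Y_{1:j+1}=yx)=p(y)p(x\mid y)$ gives

$$
\Pr(n>j,\ Y_{1:j+1}=yx)=s_j(y)\,p(x\mid y).
$$

Hence $s_{j+1}(yx)\le\min\{q(yx),\ s_j(y)p(x\mid y)\}$ for $j<k$. Comparison with (4) shows that $s_j(y)\le p(y)I_j$. Every lossless verifier therefore has $\mathbb En\le\sum_{j=0}^k\mathbb EI_j$, which is the value for block verification.

**Step 2: Part (i).** Choose $z>1$ with $\Lambda(x)/(1+\delta)<z<\Lambda(x)$. Then choose an integer $L$ so large that $h=(\ln z)/L$ satisfies

$$
z-1-\ln z+zh<x .
$$

On the tokens $\pm1$, let $p$ be i.i.d. with $p(+1)=e^h/(1+e^h)$. Let $q$ use the two probabilities in reverse order until the first time $\sigma$ at which $M_\sigma/I_\sigma=z$. Afterwards, let $q$ agree with $p$.

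Before $\sigma$, each token multiplies $M$ by $e^{\pm h}$, and $h^{-1}\ln(M_j/I_j)$ is an integer in $[0,L]$. A run of $L$ tokens equal to $-1$ forces $\sigma$ to occur, so $\sigma<\infty$ almost surely. The martingale $M$ is bounded by $z$ and is constant after $\sigma$. Hence $1=\mathbb EM_\sigma=z\,\mathbb EI_\sigma$, and $\mathbb EI_j\to1/z$. By (3), as $k\to\infty$,

$$
\frac{\mathbb En}{k+1}\to\frac1z,\qquad\frac{\mathbb Em}k\to\frac1z .
$$

On $\{n\le k\}$ we have $M_n\ge e^{-h}M_{n-1}\ge e^{-h}U$. The inequality in (5) therefore loses at most $h$. By bounded convergence, the right side of (5) tends to $H(1/z)$. Consequently,

$$
\limsup_{k\to\infty}k\varepsilon\le z\bigl(H(1/z)+h\bigr)=z-1-\ln z+zh<x .
$$

Since $1/z<(1+\delta)/\Lambda(x)$, Step 1 completes part (i).

**Step 3: Part (ii).** Let $p$ always emit one fixed token, and let $q$ give that token probability $e^{-\varepsilon}$. The loss is $\varepsilon$, and $I_j=e^{-j\varepsilon}$. By Step 1 and (6),

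$$
\mathbb En\le1+\frac{1-e^{-k\varepsilon}}{\varepsilon}\le1+\frac{2k}{\Lambda(k\varepsilon)} .
$$

**Step 4: Part (iii).** Take the i.i.d. pair with $p(+1)=q(-1)=e^h/(1+e^h)$. Its total variation distance is $\tanh(h/2)$ and its loss is $h\tanh(h/2)$. Choose $h$ so that the loss equals $\varepsilon$; then $\varepsilon\le h^2/2$. Token-by-token verification rejects each position it reaches with probability $\tanh(h/2)$. Thus

$$
\mathbb En\le\coth(h/2)\le1+2/h\le1+\sqrt{2/\varepsilon}.\qquad∎
$$

### B.6 Proof of Theorem 3

Fix a round and write $\hat f=F/m$. On $\{n\le k\}$ we have $m=n$, and $F>0$ almost surely by Lemma 2(ii). On this event,

$$
\frac{k+1}n\le1+\frac kn=1+\frac{2k\hat f}{2F}\le(1+2k\hat f)\max\Bigl\{1,\frac1{2F}\Bigr\}.
$$

On $\{n=k+1\}$, the left side equals $1$. By Lemma 2(ii),

$$
\mathbb E\Bigl[\mathbf 1_{\{n\le k\}}\ln\max\Bigl\{1,\frac1{2F}\Bigr\}\Bigr]=\int_0^\infty\Pr\bigl(n\le k,\ F<e^{-s}/2\bigr)\,ds\le\int_0^\infty e^{-s/2}\,ds=2 .
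$$

Hence $\mathbb E\ln n\ge\ln(k+1)-2-\mathbb E\ln(1+2k\hat f)$. Average over rounds and apply Jensen's inequality in the form $\frac1T\mathbb E\sum_tn_t\ge\exp\bigl(\frac1T\mathbb E\sum_t\ln n_t\bigr)$. ∎

### B.7 Proof of Theorem 4

The update does not depend on $\zeta$, so we may assume $\zeta>0$ and obtain $\zeta=0$ as a limit. Set $\mathbf w^\star_{T+1}=\mathbf w_T^\star$ and write

$$
\mathbf e_t=\mathbf w_t-\mathbf w_t^\star,\quad \Delta_t=\|\mathbf w^\star_{t+1}-\mathbf w_t^\star\|_2,\quad R=D+P_T,\quad N=\zeta/G,\quad\beta=\frac d{d+1}.
$$

Note that $0\prec A_t\preceq\mathbf I$. Steps 1–3 hold on every sample path.

**Step 1: A linear measurement.** Let $p_i$, $q_i$ and $q_i^\star$ be the distributions of the target, the drafter and the comparator after $Y_{<i}$. Let $\boldsymbol\phi_i$ be the features there. Then

$$
\mathbf g_t=\frac1{m_t}\sum_{i,x}\bigl(q_i(x)-p_i(x)\bigr)\boldsymbol\phi_i(x),\qquad 
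J_t=\frac1{m_t}\sum_{i,x}\bigl(q_i(x)-p_i(x)\bigr)\ln\frac{q_i(x)}{p_i(x)} .
$$

Pinsker's and Jensen's inequalities give $\frac1{m_t}\sum_i\|q_i-p_i\|_1\le\sqrt{J_t}$. In particular, $\|\mathbf g_t\|_2\le G\sqrt{J_t}$.

The difference $\langle\mathbf e_t,\boldsymbol\phi_i(x)\rangle-\ln(q_i(x)/q_i^\star(x))$ does not depend on $x$. Therefore

$$
\bigl|\langle\mathbf g_t,\mathbf e_t\rangle-J_t\bigr|=\Bigl|\frac1{m_t}\sum_{i,x}\bigl(q_i(x)-p_i(x)\bigr)\ln\frac{p_i(x)}{q_i^\star(x)}\Bigr|\le\zeta\sqrt{J_t}.
$$

Put $\mathbf u_t=\mathbf g_t/(G\sqrt{J_t})$ and $s_t=\sqrt{J_t}/G$, with $\mathbf u_t=0$ if $J_t=0$. We have shown that

$$
\|\mathbf u_t\|_2\le1,\qquad\langle\mathbf u_t,\mathbf e_t\rangle=s_t+\nu_t\quad\text{with }|\nu_t|\le N .
$$

In this notation, $B_t=A_t+\mathbf u_t\mathbf u_t^\top$, and the step in (2) is $-s_tB_t^{-1}\mathbf u_t$. Define

$$
v_t=\mathbf u_t^\top A_t^{-1}\mathbf u_t,\qquad r_t=s_t/\sqrt{1+v_t}.
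$$

**Step 2: The factors $1+v_t$.** We have $\det B_t=(1+v_t)\det A_t$. Since $B_t\preceq\mathbf I+\mathbf u_t\mathbf u_t^\top$, at most one eigenvalue of $B_t$ exceeds $1$, and it is at most $2$. Together with $\beta^d\ge1/e$, this gives

$$
\det A_{t+1}\ge\frac{(1+v_t)\det A_t}{2e}.
$$

As $\det A_{T+1}\le1=\det A_1$, we obtain

$$
\frac1T\sum_{t=1}^T\ln(1+v_t)\le\ln(2e). \tag{7}
$$

**Step 3: The errors $r_t$.** Let $\Phi_t=\|\mathbf e_t\|_{A_t}$ and $\Gamma_t=\|\mathbf w_{t+1}-\mathbf w_t^\star\|_{A_{t+1}}$. Both are at most $D$, and $\Phi_{t+1}\le\Gamma_t+\Delta_t$. Using $\mathbf u_t^\top B_t^{-1}\mathbf u_t=v_t/(1+v_t)$, we find

$$
\|\mathbf e_t-s_tB_t^{-1}\mathbf u_t\|_{B_t}^2=\Phi_t^2+(s_t+\nu_t)^2-2s_t(s_t+\nu_t)+\frac{s_t^2v_t}{1+v_t}=\Phi_t^2+\nu_t^2-r_t^2 .
$$

Projection does not increase the $B_t$-distance to $\mathbf w_t^\star$, and $A_{t+1}\preceq\beta B_t$. Hence

$$
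0\le\Gamma_t^2\le\beta\,(\Phi_t^2+N^2-r_t^2). \tag{8}
$$

We use (8) in two ways. First, $\Phi_{t+1}^2\le\Gamma_t^2+2D\Delta_t\le\Phi_t^2+N^2-r_t^2+2D\Delta_t$. Summing gives $\sum_tr_t^2\le TN^2+2DR$. The mean $\bar r=\frac1T\sum_tr_t$ thus satisfies

$$
\bar r\le N+\sqrt{2DR/T}. \tag{9}
$$

Second, let $c=\sqrt d\,N$ and $V_t=\sqrt{\Phi_t^2+c^2}$, so that $V_t\ge c>0$. The triangle inequality gives $V_{t+1}\le\sqrt{\Gamma_t^2+c^2}+\Delta_t$. Moreover, (8) can be rewritten as

$$
\Gamma_t^2+c^2\le V_t^2-\frac{V_t^2+d\,r_t^2-2c^2}{d+1}.
$$

Apply $\sqrt{V^2-w}\le V-w/(2V)$, which holds for $V>0$ and all real $w\le V^2$. Then use $V_t^2+dr_t^2\ge2\sqrt d\,r_tV_t$ and $c^2/V_t\le c$. This yields

$$
V_{t+1}\le V_t+\Delta_t-\frac{\sqrt d}{d+1}\,(r_t-N).
$$

Since $V_1-V_{T+1}\le V_1-c\le D$ and $(d+1)/\sqrt d\le2\sqrt d$, summing gives

$$
\bar r\le N+2\sqrt d\,R/T. \tag{10}
$$

Combining (9) and (10) and applying Cauchy–Schwarz,

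$$
G\bar r\le\zeta+2G\sqrt{\min\{DR/T,\ dR^2/T^2\}}\le\sqrt{5\theta}.
$$

**Step 4: Acceleration rate.** Since $\hat f_t(\mathbf w_t)\le J_t=G^2r_t^2(1+v_t)$,

$$
1+2k\hat f_t(\mathbf w_t)\le(1+v_t)\bigl(1+\sqrt{2k}\,Gr_t\bigr)^2 .
$$

By (7) and concavity of the logarithm,

$$
\frac1T\sum_t\ln\bigl(1+2k\hat f_t(\mathbf w_t)\bigr)\le\ln\Bigl(2e\bigl(1+\sqrt{10k\theta}\bigr)^2\Bigr)\le\ln\bigl(22e\,(1+k\theta)\bigr).
$$

Let $\bar\ell=\frac1T\mathbb E\sum_tn_t$. Theorem 3 and $22e^3<442$ give $442\,\bar\ell\ge k/(1+k\theta)$. Adding $\bar\ell\ge1$ proves the theorem. ∎

### B.8 Proof of Theorem 5

**Step 1: One round against an unknown target.** Fix $\eta>0$, let $h=\tanh\eta$, and draw $\boldsymbol\xi$ uniformly from $[-h,h]^3$. On the vocabulary $\{\pm1\}^3$, let the target emit i.i.d. tokens with law

$$
p_{\boldsymbol\xi}(x)=\prod_{l=1}^3\frac{1+\xi_lx_l}2\ \propto\ e^{\langle\boldsymbol\omega,x\rangle},\qquad\omega_l=\operatorname{artanh}\xi_l\in[-\eta,\eta].
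$$

Suppose the draft $X$ is independent of $\boldsymbol\xi$. Let $Y$ be the extended output of a lossless verifier. Given $\boldsymbol\xi$, its tokens are i.i.d. with mean $\boldsymbol\xi$.

For $1\le j\le k$, the averages $\bar X_j$ and $\bar Y_j$ of the first $j$ tokens coincide on $\{n>j\}$. So for any $\rho>0$,

$$
\Pr(n>j)\le\Pr\bigl(\|\bar X_j-\boldsymbol\xi\|_\infty\le\rho h\bigr)+\Pr\bigl(\|\bar Y_j-\boldsymbol\xi\|_\infty>\rho h\bigr)\le\rho^3+6e^{-j\rho^2h^2/2}.
$$

The first term is a volume bound and the second is Hoeffding's inequality. Taking $\rho=(jh^2)^{-2/5}$ gives $\Pr(n>j)\le\psi(jh^2)$, where

$$
\psi(u)=\min\bigl\{1,\ u^{-6/5}+6e^{-u^{1/5}/2}\bigr\}.
$$

This function is nonincreasing, and $C_0=\int_0^\infty\psi(u)\,du$ is finite. Since $h^{-2}=1+\sinh^{-2}\eta\le1+\eta^{-2}$,

$$
\mathbb En\le1+C_0/h^2\le1+C_0+C_0/\eta^2. \tag{11}
$$

In both constructions below, $b_t=0$, the features are deterministic, and round $t$ uses $p_{\boldsymbol\xi_t}$ for an independent copy $\boldsymbol\xi_t$. The draft of any online scheme in round $t$ is then independent of $\boldsymbol\xi_t$, so (11) applies in every round.

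**Step 2: Approximation error.** If $\zeta>0$, take $\boldsymbol\phi_t=0$, $\mathbf w_t^\star=0$ and $\eta=\zeta/6$. The comparator is uniform on the eight tokens, and

$$
|\ln(8p_{\boldsymbol\xi}(x))|\le\sum_{l=1}^3\bigl(|\omega_l|+\ln\cosh\omega_l\bigr)\le6\eta=\zeta .
$$

So Assumption 1 holds, with $\eta^2=\zeta^2/36$.

**Step 3: Drift.** Let

$$
s=\min\{\lfloor d/3\rfloor,\ \lfloor DT/P_T\rfloor\}\ge1,\qquad\eta=\frac{GP_T\sqrt s}{6T}.
$$

Divide the rounds into epochs of length $s$, the last possibly shorter. Divide the first $3s$ coordinates into $s$ blocks of three.

If $t$ is the $i$-th round of its epoch, let $\boldsymbol\phi_t(y,x)$ equal $Gx/\sqrt3$ on block $i$ and zero elsewhere. The comparator is constant during each epoch. Its block $i$ equals $\sqrt3\,\boldsymbol\omega_t/G$ for that same round $t$, and its unused coordinates are zero. It then matches the target exactly in every round.

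Each comparator has norm at most $3\eta\sqrt s/G=P_Ts/(2T)\le D/2$, so it lies in $\mathcal W$. There are at most $T/s$ changes of comparator, each of length at most $P_Ts/T$. Hence Assumption 1 holds. Using $s\ge\min\{d/5,\ DT/(2P_T)\}$ and $D+P_T\le2P_T$, we get

$$
\eta^2\ge\frac{G^2}{180}\min\Bigl\{\frac{dP_T^2}{T^2},\ \frac{DP_T}T\Bigr\}\ge\frac{\theta-\zeta^2}{720}.
$$

**Step 4: Acceleration rate.** One of the two constructions has $\eta^2\ge\theta/1440$. For that construction, (11) and $n_t\le k+1$ show that some fixed realization of $(\boldsymbol\xi_t)_{t\le T}$ satisfies

$$
\frac1T\,\mathbb E\sum_tn_t\le1+C_0+\min\Bigl\{k,\ \frac{1440\,C_0}\theta\Bigr\}.
$$

The theorem follows from $\min\{k,1/\theta\}\le2k/(1+k\theta)$. ∎

## C Limitation

The results are theoretical, and we report no experiments. They concern one draft per round and verifiers that are lossless round by round. Draft trees and verifiers that carry corrections across rounds are not covered.

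The curve $\Lambda$ is exact as $k\to\infty$ with $k\varepsilon$ fixed. For finite $k$, we prove tightness only up to a factor of two and one token. The constants in Theorems 4 and 5 are not optimized, and Theorem 5 leaves the cases $d\le2$ and $P_T<D$ open.

As in (1), $\gamma$ excludes the cost of training. Update (2) stores a $d\times d$ matrix, so it is practical only for small heads.
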